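# Decentralised Navigation Functions for Zeroth-Order Oracles in Formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper constructs a formation potential that prevents collisions and has no deadlocks. The agents are equal balls in obstacle-free $\mathbb R^d$, $d\ge2$, with a common orientation. They may be linked by any connected graph, and the target may be any collision-free formation, however tight. Each agent measures the relative positions of its neighbours, sends them one scalar, and detects other agents only within an arbitrarily small margin of contact. Up to translation, the potential is Morse and the target is its only local minimum. Its gradient flow is therefore memoryless, collision-free and almost globally convergent. We then add a zeroth-order gradient estimate. If each agent's target displacements span $\mathbb R^d$, and the gains are small enough for a given bound on the initial potential, the network tracks the minimisers of a smooth, drifting Polyak–Łojasiewicz function with bounded error and without collisions, from almost every such initial condition.

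## I. INTRODUCTION

A team of agents that measures only the values of a field can estimate its gradient by comparing measurements. The estimate is good when the agents are close together and well spread in direction. The team must therefore assemble into a tight formation without colliding. Michael et al. [1] assign this task to a *decentralised navigation function*, a locally computable Morse potential whose only minimum is the desired formation. Their analysis, like its sequel [2], takes a suitable potential as given.

Whether such a potential exists for agents of positive size is a basic question in multi-robot control. The usual candidate adds a short-range repulsion to an attraction towards the target. Agents that have already arrived can then block one that has not, and the two forces balance in a stable deadlock. Section V shows that this can happen for every choice of repulsion.

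Navigation functions were introduced by Koditschek and Rimon [3], whose existence theorem places no restriction on information. Centralised constructions for several robots appear in [4], [5], with spacing conditions on the goals in [4]. A centralised hybrid controller is given in [6]. Decentralised schemes are developed in [7]–[10]. There each agent descends a function of its own, so the closed loop is in general not the gradient of one potential. Switching priorities are used in [11], and deadlocks of reactive safety controllers are analysed in [12]. More recently, [13] gives coordinates in which planar formation control on a tree is convex, and [14] avoids collisions by following a path designed for a set of initial conditions. It is also shown in [14] that no locally Lipschitz static feedback can succeed from *every* collision-free initial condition. Almost global convergence is thus the best possible.

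In this paper we show that a decentralised navigation function exists for every number of agents, every connected graph and every collision-free target in $\mathbb R^d$, $d\ge2$. To our knowledge, no earlier potential combines local information with the absence of any spacing condition on the target. The formula is explicit up to an arbitrarily small generic term, and the repulsion needs no tuning. We do require free space, a common orientation and one scalar message per agent. We give no bound on the convergence time.

The idea is to make the potential stiff in shape and very soft in size. A blocked formation then inflates until any group of touching agents is small relative to it, and such a group is unstable to rotation. Scale-invariant objectives are familiar from bearing-based control [15]. Finding instability in motions tangent to the contacts goes back to [3], [4].

Section II states the assumptions. Section III constructs the potential and proves the main theorem. Section IV combines it with zeroth-order optimisation. Section V gives an example, and Section VI concludes.

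## II. Problem Formulation

There are $n\ge2$ agents with positions $x^i\in\mathbb R^d$, $d\ge2$. Write $x=(x^1,\dots,x^n)$ and $r_{ij}=\|x^i-x^j\|$. We take the diameter of an agent as the unit of length, so the collision-free configurations form the set
$$\mathcal F=\{x: r_{ij}>1\ \text{for all } i\ne j\}.$$
The agents are the vertices of a graph $\mathcal G$, and $\mathcal N^i$ is the neighbour set of agent $i$. The target is a configuration $g\in\mathcal F$. Let $\mathcal S$ be the set of its translates and let $D=\max_{i,j}\|g^i-g^j\|$.

**Assumption 1 (Network).** The graph $\mathcal G$ is undirected and connected. In a common orientation, agent $i$ knows $x^j-x^i$ and $g^j-g^i$ for $j\in\mathcal N^i$. It can send messages to these neighbours.

**Assumption 2 (Proximity sensing).** For some $\delta\in(0,1]$, each agent detects the relative positions, but not the identities, of the agents within distance $1+\delta$. Moreover, $\|g^i-g^j\|\ge1+2\delta$ for all $i\neq j$.

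Since $\delta$ can be decreased, Assumption 2 covers every $g\in\mathcal F$ and every sensing radius greater than $1$.

**Definition 1.** A translation-invariant $C^2$ function $\phi:\mathcal F\to[0,\infty)$ is a *decentralised navigation function* if, modulo translations:

1. Its sublevel sets are compact subsets of $\mathcal F$.
2. Its only local minimum is $\mathcal S$.
3. It is Morse, that is, its critical points are non-degenerate.
4. It is a sum $\sum_i\phi^i$, where $\phi^i$ depends only on what agent $i$ senses.

This adapts the definition in [1]. Properties 1–3 are imposed on the sum, since that is the function the network descends.

The remaining assumptions are used only in Section IV. The dynamics are $x^i_{k+1}=x^i_k+u^i_k$. At time $k$, agent $i$ measures $f_k(x^i_k)$, where the sequence $(f_k)$ is fixed but unknown. Let $\mathcal X_k^*\neq\emptyset$ be the set of minimisers of $f_k$ and $f_k^*$ its minimum.

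**Assumption 3 (Field).** Each $f_k$ has an $L$-Lipschitz gradient and satisfies $\|\nabla f_k\|^2\ge2s(f_k-f_k^*)$ with $s>0$. Also $|f_{k+1}-f_k|\le\eta_0$ everywhere, and $|f_{k+1}^*-f_k^*|\le\eta^*$.

**Assumption 4 (Spanning target).** For each $i$, the vectors $g^j-g^i$, $j\in\mathcal N^i$, span $\mathbb R^d$.

**Problem 1.** Under Assumptions 1–2, find a decentralised navigation function. Under Assumptions 1–4, find local memoryless inputs and a constant $M$ such that the agents never collide and $\limsup_k\operatorname{dist}(x^i_k,\mathcal X^*_k)\le M$.

## III. Decentralised Navigation Function

Fix a spanning tree $\mathcal T$ of $\mathcal G$ and orient its edges arbitrarily. For an edge $e=(i,j)$ of $\mathcal T$, put $z_e=x^j-x^i$ and $c_e=g^j-g^i$. The vectors $z_e$ are coordinates for configurations modulo translation. Let $b_e=z_e/\|z_e\|$ and $b_e^*=c_e/\|c_e\|$, and let $\theta_e\in[0,\pi]$ be the angle between them. Define the *bearing error* and the *stretch* of the edge by
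$$t_e=1-\cos\theta_e,\qquad \rho_e=\log\frac{\|z_e\|}{\|c_e\|}.$$
Let $\bar\rho^i$ be the mean of $\rho_e$ over the tree edges at agent $i$. Sums over $e$ always run over $\mathcal T$. The attraction is
$$A=\sum_e\Big[t_e+nt_e^2+\varepsilon\log\cosh(\rho_e-t_e)\Big]+\frac12\sum_i\sum_{e\ni i}(\rho_e-\bar\rho^i)^2. \tag{1}$$
Only the term with the small weight $\varepsilon$ changes when the configuration is dilated.

A *barrier* is any non-increasing $C^2$ function $U:(1,\infty)\to[0,\infty)$ that vanishes for $r\ge1+\delta$ and tends to infinity as $r\downarrow1$. The repulsion is $B=\sum_{i<j}U(r_{ij})$.

A last term serves only to make the potential Morse. Fix a smooth function $\chi$ that is $0$ on $(-\infty,\frac1{8n}]$ and $1$ on $[\frac1{5n},\infty)$. For vectors $a_e\in\mathbb R^d$, let
$$\Psi=\sum_e\psi_e(z_e),\qquad \psi_e(z_e)=\chi(\rho_e)\frac{\langle a_e,z_e\rangle}{\|z_e\|^2}.$$
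Call $a=(a_e)$ *admissible* if, for all $e$ and all $z\neq0$,
$$\|z\|\,\|\nabla\psi_e(z)\|\le\frac{\varepsilon}{100n},\qquad \|z\|^2\|\nabla^2\psi_e(z)\|\le\frac{\varepsilon}{100n}. \tag{2}$$
Since $\psi_e$ vanishes for $\|z\|\le1$, it is bounded, and every sufficiently small $a$ is admissible. The potential is
$$\phi=A+\Psi+B. \tag{3}$$

Write $\tau_e=\tanh(\rho_e-t_e)$. The partial derivatives of $A$ with respect to $\rho_e$ and $t_e$ are
$$p_e=(\rho_e-\bar\rho^i)+(\rho_e-\bar\rho^j)+\varepsilon\tau_e,\qquad q_e=1+2nt_e-\varepsilon\tau_e .$$
Hence
$$\nabla_{z_e}A=\frac{p_eb_e-q_e(b_e^*-b_e\cos\theta_e)}{\|z_e\|}. \tag{4}$$
For $\varepsilon<1$, the two terms in the numerator are orthogonal and have norms $|p_e|$ and $q_e\sin\theta_e$.

**Remark 1.** Splitting each edge term and each repulsive term equally between its two agents gives property 4 of Definition 1. By (4), agent $i$ can compute $\nabla_i\phi$ from its own measurements and the scalars $\bar\rho^j$ of its tree neighbours. No message is needed if it can sense the agents two tree edges away, as on a complete graph.

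**Theorem 1.** *Let Assumptions 1–2 hold. Let $U$ be any barrier, let*
$$0<\varepsilon\le\Big(\frac{\delta}{200\,n^7D^2}\Big)^2, \tag{5}$$
*and let $a$ be admissible, possibly zero. Then $\phi$ has properties 1, 2 and 4 of Definition 1. At every critical point outside $\mathcal S$,*

*(a) the Hessian of $\phi$ has a negative eigenvalue, and*

*(b) $\rho_e>\frac1{4n}$ for every edge of $\mathcal T$.*

*For almost every admissible $a$, the function $\phi$ is also Morse, and so is a decentralised navigation function.*

*Proof.* On a sublevel set, the $\log\cosh$ terms bound every $\rho_e$, and $B$ keeps every $r_{ij}$ away from $1$. This gives property 1. Near $\mathcal S$ we have $\phi=A$, and $t_e=\frac12\|b_e-b_e^*\|^2$. The quadratic part of $A$ there is at least $\frac12\sum_e(\|b_e-b_e^*\|^2+\varepsilon\rho_e^2)$. So $\mathcal S$ is a non-degenerate local minimum, with value $0$. Once (a) is proved it is the only local minimum, and property 1 then gives $\phi\ge0$.

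Set
$$\omega=\frac{\delta}{4nD}\le\frac1{12n},\qquad \kappa=\frac{\omega}{5n^3},$$
where the inequality uses $D\ge1+2\delta\ge3\delta$. Condition (5) reads
$$\varepsilon\le\frac{\kappa^2}{100\,n^6D^2}, \tag{6}$$
and in particular $\varepsilon\le\kappa$ and $q_e\ge\frac12$.

Below, $J$ runs over the $\binom d2$ standard skew-symmetric matrices that generate rotations of the coordinate planes. They satisfy
$$\sum_JJ^2=-(d-1)I,\quad \sum_J\|Jv\|^2=(d-1)\|v\|^2,\quad \sum_J\langle Jb_e,b_e^*\rangle^2=\sin^2\theta_e. \tag{7}$$
At a critical point, the second derivative of $\phi$ along a curve equals the Hessian evaluated on the velocity. For (a), it therefore suffices to find curves whose second derivatives have a negative sum.

*Step 1: force balance.* Let $x$ be a critical point. Define the contact forces and their weighted total by
$$w_{ij}=-U'(r_{ij})\ge0,\qquad W=\sum_{i<j}w_{ij}r_{ij}\ge0.$$
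Dilating the configuration raises all $\rho_e$ equally and fixes all $t_e$. Stationarity under dilation gives
$$W=\varepsilon\sum_e\tau_e+\sum_e\langle\nabla\psi_e,z_e\rangle. \tag{8}$$
There are $n-1$ edges, so $W\le\varepsilon n$ by (2).

Translating one component of $\mathcal T\setminus e$ changes $z_e$ and no other edge. Along such a translation at unit speed, $B$ changes at rate at most $\sum w_{ij}\le W$. By (2) and (4),
$$\max(|p_e|,\ q_e\sin\theta_e)\le W\|z_e\|+\varepsilon. \tag{9}$$

Let $\rho_{\min}$ and $\rho_{\max}$ be the extreme stretches, and put $\ell=\exp(\rho_{\min})$. Steps 2–4 treat the case $W\ell D\le\kappa$. Step 5 treats the opposite case.

*Step 2: weak contacts give nearly uniform stretch.* Suppose $W\ell D\le\kappa$. An edge with $\rho_e\le\rho_{\min}+1$ has $\|z_e\|\le3\ell D$. For such an edge, (9) gives
$$|p_e-\varepsilon\tau_e|\le5\kappa,\qquad \sin\theta_e\le8\kappa\le\omega. \tag{10}$$
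Let $\rho'<\rho''$ be consecutive values among the stretches, with $\rho'\le\rho_{\min}+1$, and let $S=\{e:\rho_e\le\rho'\}$. Then
$$-\sum_{e\in S}(p_e-\varepsilon\tau_e)=\sum_i\frac1{\deg_{\mathcal T}i}\sum_{\substack{e\in S,\ e'\notin S\\ e,e'\ni i}}(\rho_{e'}-\rho_e)\ \ge\ \frac{\rho''-\rho'}{n}.$$
The inequality holds because every term is positive, and connectedness of $\mathcal T$ provides at least one term. By (10), $\rho''-\rho'\le5n^2\kappa$. There are fewer than $n$ gaps and $5n^3\kappa=\omega<1$. Induction upwards from $\rho_{\min}$ therefore gives
$$\rho_{\max}-\rho_{\min}\le\omega. \tag{11}$$
So (10) holds on every edge. Since $\sin^2\theta_e=t_e(2-t_e)$, each edge is either *aligned*, with $t_e\le\omega^2$, or *reversed*, with $t_e\ge2-\omega^2$.

*Step 3: if all edges are aligned, then $x\in\mathcal S$.* If $\rho_{\max}<0$, then $\Psi$ vanishes near $x$ and every $\tau_e$ is negative, which contradicts (8). Hence $\mu=\exp(\rho_{\max})\ge1$. From (11) and $\|b_e-b_e^*\|\le\sqrt2\,\omega$ we get $\|z_e/\mu-c_e\|\le3\omega D$. Summing along the tree path from $i$ to $j$ gives
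$$r_{ij}\ge\mu\big(\|g^i-g^j\|-3n\omega D\big)>1+\delta .$$
Thus $B$ vanishes near $x$, and $W=0$.

By (8) and (2), some edge now has $\tau_e\le\frac1{100n}$, and hence $\rho_e-t_e\le\frac1{50n}$. It follows that
$$\rho_{\max}\le\tfrac1{50n}+\omega^2+\omega<\tfrac1{8n}.$$
So $\Psi$ also vanishes near $x$, and $x$ is a critical point of $A$. By (4), $p_e=0$ and $t_e=0$ for all $e$. Finally,
$$0=\sum_e\rho_ep_e=\sum_i\sum_{e\ni i}(\rho_e-\bar\rho^i)^2+\varepsilon\sum_e\rho_e\tanh\rho_e$$
forces every $\rho_e$ to be zero. Hence $x\in\mathcal S$.

*Step 4: a reversed edge implies (a) and (b).* Rotate the whole configuration with generator $J$. This fixes $B$ and every $\rho_e$. By (7), summing over $J$ gives
$$\sum_J\ddot t_e=(d-1)\cos\theta_e,\qquad \sum_J\dot t_e^{\,2}=\sin^2\theta_e\le\omega^2.$$
By (2) and (7), the term $\psi_e$ contributes at most $(d-1)\varepsilon$. Therefore
$$\sum_J\ddot\phi\le(d-1)\sum_e\Big[q_e\cos\theta_e+(2n+1)\omega^2+\varepsilon\Big].$$
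For an aligned edge, $q_e\le1.1$, so the bracket is at most $2$. For a reversed edge, $q_e\ge4n$ and $\cos\theta_e\le-0.99$, so the bracket is at most $-3n$. The sum is negative, which proves (a).

Suppose that $\rho_{\max}\le\frac1{2n}$. Then aligned edges have $\tau_e\le\frac1{2n}$ and reversed edges have $\tau_e<-0.9$. Equation (8) gives $W<-0.4\varepsilon+0.01\varepsilon<0$, which is impossible. So $\rho_{\max}>\frac1{2n}$, and (11) gives (b).

*Step 5: strong contacts imply (a) and (b).* Suppose $W\ell D>\kappa$. Then $W>0$ and
$$\frac1\ell<\frac{WD}{\kappa}\le\frac{\varepsilon nD}{\kappa}. \tag{12}$$
By (6), $\ell>100$, which proves (b).

Join agents $i$ and $j$ whenever $w_{ij}>0$. Some connected component $\mathcal C$ of this contact graph contributes $W_{\mathcal C}\ge W/n$ to $W$. Contacts have length below $2$, so $\mathcal C$ has diameter at most $2n$. Let $o$ be the position of one of its agents. Rotate $\mathcal C$ about $o$ with generator $J$, and keep the other agents fixed.

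Distances within $\mathcal C$ do not change. A pair with exactly one member in $\mathcal C$ has $U'(r_{ij})=0$. This is a maximum of $U'$, so $U''(r_{ij})=0$ as well. Hence $\ddot B=0$. Writing $\xi_J$ for the velocity of the motion, we obtain
$$\ddot\phi=\sum_{i\in\mathcal C}\big\langle\nabla_i(A+\Psi),J^2(x^i-o)\big\rangle+\nabla^2(A+\Psi)[\xi_J,\xi_J].$$
At the critical point $\nabla_i(A+\Psi)=-\nabla_iB$, and $\sum_{i\in\mathcal C}\langle-\nabla_iB,x^i-o\rangle=W_{\mathcal C}$. By (7),
$$\sum_J\ddot\phi=-(d-1)W_{\mathcal C}+\sum_J\nabla^2(A+\Psi)[\xi_J,\xi_J]. \tag{13}$$

It remains to bound the last term. Move the agents along straight lines with velocity $\xi$. Let $\zeta_e$ be the resulting velocity of $z_e$, and put $\nu_e=\|\zeta_e\|/\|z_e\|$. Direct differentiation gives $|\dot\rho_e|\le\nu_e$, $|\dot t_e|\le\nu_e$ and $|\ddot\rho_e|\le\nu_e^2$, as well as
$$|\ddot t_e|=\frac{\big|2\langle\zeta_e,b_e^*\rangle\langle\zeta_e,b_e\rangle-(3\langle\zeta_e,b_e\rangle^2-\|\zeta_e\|^2)\cos\theta_e\big|}{\|z_e\|^2}\le4\nu_e^2 .$$
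By the chain rule, (2), (9) and $q_e\le5n$,
$$\nabla^2(A+\Psi)[\xi,\xi]\le\sum_e\big(|p_e|+4q_e+2n+2+5\varepsilon\big)\nu_e^2\le\sum_e\big(W\|z_e\|+24n\big)\nu_e^2 .$$
For $\xi=\xi_J$, each $\zeta_e$ equals $Jv_e$, where $v_e$ is zero or a difference of two positions in $\mathcal C$. So $\sum_J\|\zeta_e\|^2\le4n^2(d-1)$. Also $\|z_e\|\ge\ell$. Using (12) twice and then (6),
$$\frac1{d-1}\sum_J\nabla^2(A+\Psi)[\xi_J,\xi_J]\le4n^3\Big(\frac W\ell+\frac{24n}{\ell^2}\Big)\le\frac{100\,n^4D}{\kappa}\cdot\frac W\ell<\frac{100\,n^5D^2\varepsilon}{\kappa^2}\,W\le\frac Wn .$$
Hence (13) is negative, which proves (a).

*Step 6: the Morse property.* By (b), for every admissible $a$, the critical points outside $\mathcal S$ lie in the open set where all $\rho_e>\frac1{5n}$. On this set use the coordinates $y_e=z_e/\|z_e\|^2$, in which $\phi=A+B+\langle a,y\rangle$. The critical points there are non-degenerate whenever $-a$ is a regular value of $\nabla_y(A+B)$. This is a $C^1$ map between spaces of equal dimension, so by Sard's theorem almost every $a$ qualifies. ∎

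**Corollary 1.** *Let $\phi$ be a decentralised navigation function from Theorem 1. Every solution of $\dot x^i=-\nabla_i\phi(x)$ that starts in $\mathcal F$ exists and stays in $\mathcal F$ for all positive time. Almost every such solution converges to a point of $\mathcal S$.*

*Proof.* The centroid is constant and $\phi$ does not increase, so a solution stays in a compact subset of $\mathcal F$. That subset contains finitely many critical points with the given centroid, and the solution converges to one of them. Modulo translations, there are countably many critical points outside $\mathcal S$. By Theorem 1(a), each has a stable manifold of positive codimension. ∎

**Remark 2.** If one agent knows its absolute goal, it can add $\frac12\|x^1-g^1\|^2$ to $\phi$. The sum separates in the coordinates $(x^1,(z_e))$, so it is a Morse function on $\mathcal F$ whose only local minimum is $g$. Theorem 1 therefore also covers navigation of labelled balls to fixed goals in free space.

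## IV. Optimization in Formation

We use the gradient estimate of [1]. With $v^{ji}=(x^j-x^i)/r_{ij}$, it is
$$\Lambda^i_k(x)=\Big[\sum_{j\in\mathcal N^i}v^{ji}(v^{ji})^T\Big]^{-1}\sum_{j\in\mathcal N^i}\frac{f_k(x^j)-f_k(x^i)}{r_{ij}}\,v^{ji}. \tag{14}$$
The matrix may be singular far from the target, so an agent should use (14) only when its neighbours are nearly in place. Let
$$m^i(x)=\max_{j\in\mathcal N^i}\|x^j-x^i-(g^j-g^i)\|.$$
By Assumption 4, there are $\beta\in(0,\frac1{16n}]$ and $\sigma>0$ such that $\sum_jv^{ji}(v^{ji})^T\succeq\sigma I$ whenever $m^i\le2\beta$. Define the weight and the seeking direction
$$\lambda^i=\min\big(1,\max(0,\,2-m^i/\beta)\big),\qquad h^i_k=\lambda^i\,\frac{\Lambda^i_k}{\max(G,\|\Lambda^i_k\|)},$$
where $G\ge1$ is a saturation level and $h^i_k=0$ if $\lambda^i=0$. The control law is
$$x^i_{k+1}=x^i_k-\alpha\big(\nabla_i\phi(x_k)+\gamma\,h^i_k(x_k)\big). \tag{15}$$

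A persistent input could in principle hold the network near a saddle. Theorem 1(b) rules this out. At a saddle every tree edge is too long, so every agent has switched its seeking term off.

**Theorem 2.** *Let Assumptions 1–4 hold, let $\phi$ be a decentralised navigation function from Theorem 1, and let $0<c\le\Phi$. There are $\alpha_0,\gamma_0>0$, depending on $(f_k)$ only through $L$, such that for all $\alpha\in(0,\alpha_0]$, $\gamma\in[0,\gamma_0]$ and $G\ge1$:*

*(i) If $\phi(x_0)\le\Phi$, then every segment $[x_k,x_{k+1}]$ lies in $\mathcal F$.*

*(ii) For almost every $x_0$ with $\phi(x_0)\le\Phi$, there is $k_0$ such that $\phi(x_k)\le c$ for all $k\ge k_0$.*

*Proof.* See Appendix A. ∎

Now choose $c$ so small that $\phi\le c$ implies $m^i\le\beta$ for all $i$. This is possible by properties 1 and 2. After time $k_0$ all weights equal $1$, and the centroid performs inexact gradient descent on $f_k$. Put
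$$E=LD\big(2+\sqrt{n/\sigma}\big),\qquad \eta=\eta_0+\eta^*,\qquad \bar\alpha=\alpha\gamma/G .$$

**Proposition 1.** *In Theorem 2, take $c$ as above and $\gamma>0$. Suppose $\bar\alpha\le1/\max(L,s)$ and $G^2>E^2+2\eta/\bar\alpha$, both of which hold for all large $G$. Then, for almost every $x_0$ with $\phi(x_0)\le\Phi$ and every agent $i$,*
$$\limsup_{k\to\infty}\operatorname{dist}(x^i_k,\mathcal X^*_k)\le M:=2D+\frac1s\sqrt{E^2+\frac{2\eta}{\bar\alpha}} .$$

*Proof.* See Appendix B. ∎

## V. Example

The usual displacement potential $\phi_{\rm q}=\sum_e\|z_e-c_e\|^2+B$ can fail for every barrier. Take $d=2$ and $\delta\le\frac14$. Let $\mathcal G$ be a tree consisting of a root, six leaves attached to the root, and a path of $N>1600$ further agents that starts at the root.

In the target, the six leaves form a regular hexagon of side $\frac32$. The root is at distance $5$ from its centre, and the last agent of the path is at distance $10$. The other path agents are at distance at least $30$ from the centre and from each other.

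Move the last agent to the centre of the hexagon, and spread this displacement equally over the $N$ path edges. No repulsion is active, so $\phi_{\rm q}=100/N<\frac1{16}$.

On the set $\{\phi_{\rm q}<\frac1{16}\}$, each of the six leaves is within $\frac14$ of its place relative to the root. Every side of the hexagon is then shorter than $2$, and the last agent cannot cross it. The winding number of the hexagon about that agent is therefore constant on each component of this set. It is non-zero in the configuration above and zero at the target. So an open set of initial conditions never reaches the target under the gradient flow of $\phi_{\rm q}$.

Under (3), doubling the size of the whole formation opens the hexagon and costs less than $n\varepsilon$ in $A$. By Corollary 1, the network reaches the target from almost all of the same initial conditions.

## VI. Conclusion

Decentralised navigation functions exist for equal balls in free space, on every connected graph and for every collision-free target, given a common orientation and one scalar message per agent. Combined with a zeroth-order gradient estimate, they give collision-free tracking from almost every initial condition in a prescribed sublevel set. The bound (5) is conservative, and the formation may expand considerably before it settles. Bounds on the convergence time, workspaces with obstacles, and the removal of the scalar message on general graphs remain open.

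## Appendix

### A. Proof of Theorem 2

*Constants.* Write $\Omega_b=\{\phi\le b\}$. Compactness is understood modulo translations. Choose $r>0$ such that the closed $r$-neighbourhood of $\Omega_\Phi$ lies in $\Omega_{\Phi+1}$. Let $H$ bound $\|\nabla\phi\|$ and $\|\nabla^2\phi\|$ on $\Omega_{\Phi+1}$.

The stacked vector $h_k$ has norm at most $\sqrt n$. It is also locally Lipschitz, with a constant $K$ independent of $k$, $G$ and position. To see this, note that (14) is exact for affine functions. At a given configuration with $m^i\le2\beta$, we may therefore subtract from $f_k$ its linearisation at $x^i$ without changing the derivative of $\Lambda^i_k$. The remainder and its gradient are bounded at the neighbours in terms of $L$ and $D$. The coefficients in (14) and their derivatives are bounded as well. Finally, $\lambda^i$ is bounded and Lipschitz, and $v\mapsto v/\max(G,\|v\|)$ is bounded and $1$-Lipschitz.

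By Theorem 1(b), the compact set
$$\mathcal A=\Big\{x:\ \tfrac c2\le\phi(x)\le\Phi,\ \ \min_e\rho_e\le\tfrac1{8n}\Big\}$$
contains no critical point. So $\|\nabla\phi\|\ge\mu_0$ on $\mathcal A$ for some $\mu_0>0$. Take $\gamma_0=\min(1,\mu_0/(2\sqrt n))$, and choose $\alpha_0$ with
$$\alpha_0(H+\sqrt n)\le r,\qquad \alpha_0(H+K)\le\tfrac12,\qquad \alpha_0n\le c .$$

*Safety.* Let $x_k\in\Omega_\Phi$. The step has length at most $r$, so $[x_k,x_{k+1}]\subset\Omega_{\Phi+1}\subset\mathcal F$. Taylor's theorem and $\alpha H\le1$ give
$$\phi(x_{k+1})\le\phi(x_k)-\frac\alpha2\Big(\|\nabla\phi(x_k)\|^2-\gamma^2\|h_k(x_k)\|^2\Big).$$
If $\phi(x_k)<c/2$, this yields $\phi(x_{k+1})\le c$.

Suppose instead that $\phi(x_k)\ge c/2$. If $h_k(x_k)\ne0$, some tree edge has $\rho_e\le2\beta\le\frac1{8n}$, so $x_k\in\mathcal A$. Whether or not $h_k(x_k)$ vanishes, we thus have $\gamma\|h_k(x_k)\|\le\frac12\|\nabla\phi(x_k)\|$, and
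$$\phi(x_{k+1})\le\phi(x_k)-\frac{3\alpha}8\|\nabla\phi(x_k)\|^2. \tag{16}$$
Both $\Omega_\Phi$ and $\Omega_c$ are therefore forward invariant. This proves (i).

*Convergence.* Suppose a trajectory never enters $\Omega_c$. By (16), $\nabla\phi(x_k)\to0$, so it visits $\mathcal A$ only finitely often. From then on $h_k(x_k)=0$, and it is an orbit of $x\mapsto x-\alpha\nabla\phi(x)$ with constant centroid. Its steps tend to zero, and $\Omega_\Phi$ has finitely many critical points with that centroid. Hence it converges to one of them, which lies outside $\mathcal S$.

Modulo translations, this limit is a hyperbolic fixed point of a $C^1$ local diffeomorphism. By Theorem 1(a), it has an eigenvalue greater than $1$. The stable manifold theorem [16] says that the points whose orbits stay close enough to such a fixed point lie in a $C^1$ submanifold of positive codimension. Let $Z$ be the union of these finitely many submanifolds and their translates. Then $Z$ has measure zero, and $x_k\in Z$ for some $k$.

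We finish by pulling $Z$ back, as in [17]. On a ball of radius $r$ about any point of $\Omega_\Phi$, the update map $T_k$ of (15) is the identity plus a $\frac12$-Lipschitz map. It therefore has a Lipschitz inverse on the image of that ball. So preimages in $\Omega_\Phi$ of null sets under $T_k$ are null. The initial points that ever reach $Z$ form a countable union of null sets, which proves (ii). ∎

### B. Proof of Proposition 1

Consider a trajectory as in Theorem 2(ii), and let $k\ge k_0$. All weights $\lambda^i$ equal $1$. Summing along tree paths shows that all distances are at most $D+n\beta\le2D$. So every agent is within $2D$ of the centroid $\bar x_k$.

Each difference quotient in (14) differs from the directional derivative at $x^i_k$ by at most $Lr_{ij}/2\le LD$. Since (14) is a least-squares solution,
$$\|\Lambda^i_k-\nabla f_k(x^i_k)\|\le LD\sqrt{n/\sigma},\qquad\text{and so}\qquad\|\Lambda^i_k-\nabla f_k(\bar x_k)\|\le E .$$

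Let $\pi$ be the projection onto the ball of radius $G$ about the origin, and let $v=\nabla f_k(\bar x_k)$. Translation invariance gives $\sum_i\nabla_i\phi=0$. Hence
$$\bar x_{k+1}=\bar x_k-\bar\alpha w,\qquad w=\frac1n\sum_i\pi(\Lambda^i_k),\qquad\|w-\pi(v)\|\le E .$$
We have $\langle v,w\rangle\ge\langle\pi(v),w\rangle$. This is an equality if $\|v\|\le G$, and otherwise it follows from $\langle\pi(v),w\rangle\ge G(G-E)>0$. Since $\bar\alpha L\le1$,
$$f_k(\bar x_{k+1})-f_k(\bar x_k)\le-\bar\alpha\langle\pi(v),w\rangle+\frac{\bar\alpha}2\|w\|^2\le\frac{\bar\alpha}2\big(E^2-\|\pi(v)\|^2\big).$$

Put $\Delta_k=f_k(\bar x_k)-f_k^*$ and $\Delta^*=(E^2+2\eta/\bar\alpha)/(2s)$. Assumption 3 gives
$$\Delta_{k+1}\le\Delta_k-\bar\alpha s\min\Big(\Delta_k,\frac{G^2}{2s}\Big)+\bar\alpha s\Delta^*,$$
and $\Delta^*<G^2/(2s)$ by hypothesis. While $\Delta_k$ exceeds $G^2/(2s)$, it decreases by at least a fixed positive amount at each step. Once it is at or below this level it stays there, and
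$$\Delta_{k+1}-\Delta^*\le(1-\bar\alpha s)(\Delta_k-\Delta^*).$$
Thus $\limsup_k\Delta_k\le\Delta^*$.

The Polyak–Łojasiewicz inequality implies the quadratic growth bound $\Delta_k\ge\frac s2\operatorname{dist}(\bar x_k,\mathcal X_k^*)^2$ [18]. Together with $\|x^i_k-\bar x_k\|\le2D$, this gives the stated value of $M$. ∎
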